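\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Breaking the Cooperation Ceiling in Social Dilemmas:\\
Mixed Populations of Imitators and Aspirers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When defectors always outperform cooperators, the standard imitation dynamics
cannot raise the abundance of cooperation above one half. We show that a
population containing both imitators and aspiration-driven players
(``aspirers'') can nevertheless reach full cooperation. We consider two-action
social dilemmas with arbitrary heterogeneous payoffs, in which one player revises
at a time. Aspirers alone leave universal defection with a probability bounded
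below in terms of the population size \(N\). For connected mixed populations we
prove a dichotomy. If the imitators infect everyone in a bootstrap percolation
determined by the payoffs, then suitable aspiration levels make the probability of
full cooperation tend to one as the aspirers' choice intensity grows and mutation
vanishes. Otherwise this probability is at most one half for all parameters. In
the well-mixed public goods game with equal contributions, return \(r\le N\),
\(n<N\) imitators and a common aspiration rule, the abundance of cooperation can
approach one if \(r>N/(n+1)\), and never exceeds one half otherwise. With weak
selection among imitators, rare mutation and suitably placed aspirers, we also
obtain nearly full cooperation in the donation game on the square lattice for
every benefit-to-cost ratio above one, using parameters independent of \(N\).
\end{abstract}

\section{Introduction}

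In a social dilemma each player gains from the cooperation of others, yet does
better by defecting. The standard example is the \emph{public goods game}, in
which the contributions of \(N\) players are multiplied by a return \(r\) and
shared equally, and which is a dilemma for \(1<r<N\). Evolutionary game theory
asks whether simple, self-interested ways of revising one's action can sustain
cooperation in such games.

Foster, Knight and Krapohl~\cite{FKK} divide update rules into two classes.
\emph{Extrinsic} rules, such as the Moran process and Fermi imitation, compare the
payoffs of different players. \emph{Intrinsic} rules, such as aspiration
dynamics~\cite{Du} and introspection dynamics~\cite{Couto}, use only a player's
own payoffs. Under a monotonicity assumption, they prove that extrinsic rules hold
the abundance of cooperation to \(p_C\le\frac12\) whenever defectors outperform
cooperators. Intrinsic rules can exceed this ceiling, but in their computations
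this happens only for \(r>N\), where the dilemma has disappeared. They propose
mixed populations for further study, and find numerically that adding introspection
players to a Moran population does not break the ceiling for \(r<N\). This leaves
open whether these rules can escape the ceiling while defection remains dominant.

Earlier work gives little reason to expect so. Under weak selection, aspiration
dynamics favours the risk-dominant action of a symmetric \(2\times2\) game on every
network and for all personal aspiration levels~\cite{Zhou}. Mixtures of imitators
and aspirers have been studied through mean-field equations~\cite{Liu,Arefin},
where the outcome has been described as a weighted average over the two groups,
and on networks~\cite{Xu,Takesue}. In the simulations of Takesue~\cite{Takesue},
mixing usually harms cooperation, although at high mutation rates players with low
aspirations can support cooperative imitators. Aspiration learners who revise
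\emph{simultaneously} can cooperate in the prisoner's
dilemma~\cite{Karandikar,Macy}, but they can leave mutual defection together, which
is impossible when one player revises at a time.

Our mechanism has two close precedents. Masuda~\cite{Masuda} shows that a few
zealots, who are biased towards cooperation by assumption, can carry a population
of imitators. Brewster~\cite{Brewster} proves that mixing two extrinsic rules on a
large star can favour the fixation of cooperators under weak selection, for
benefit-to-cost ratios above \(8+4\sqrt2\), because the leaves copy the hub and so
raise a cooperating hub's payoff. We use the same kind of feedback. An aspirer who
is copied experiences the consequences of \emph{everyone} taking their action, and
never compares the result with a free-rider's payoff. This needs neither a bias
towards cooperation nor any population structure.

Our results are as follows. First, in every social dilemma, a population of
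aspirers and introspectors visits universal defection with a probability bounded
below in terms of \(N\) alone (Theorem~\ref{thm:floor}). Second, for connected
populations of imitators and aspirers, we give a necessary and sufficient
condition for some choice of aspiration rules and mutation rate to make full
cooperation nearly certain (Theorem~\ref{thm:main}). The condition depends on who
imitates, but not on how they imitate. Third, we find the exact critical return in
the heterogeneous public goods game (Theorem~\ref{thm:pgg}). For equal
contributions and a common aspiration rule, each pure population satisfies
\(p_C\le\frac12\) throughout \(1<r<N\), whereas a suitable mixture has \(p_C\)
arbitrarily close to one. Fourth, for linear dilemmas with nearly neutral
imitation, we give a sufficient condition for nearly full cooperation in which
\(N\) does not appear (Theorem~\ref{thm:uniform}).

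Section~\ref{sec:model} sets out the model. Sections~\ref{sec:intrinsic}
and~\ref{sec:mixed} treat intrinsic and mixed populations, and
Section~\ref{sec:robust} treats large populations.

\section{The mixed population model}
\label{sec:model}

We use the framework of~\cite{FKK}, and allow each player their own update rule.

\subsection{The state space and the game}

The players form a set \(V=\{1,\dots,N\}\) with \(N\ge2\). A \emph{state} is the
set \(X\subseteq V\) of cooperators, so \(V\) is full cooperation and
\(\emptyset\) is universal defection. We write \(x_i=1\) if \(i\in X\) and
\(x_i=0\) otherwise, and \(X^i\) for the state reached when \(i\) switches action.
The payoff of \(i\) is \(\pi_i(X)\).

\begin{definition}[Social dilemma]
A game is a \emph{social dilemma} if, for all \(X\) and all \(i\ne j\),
\begin{enumerate}
\item[(D1)] \(\pi_i(X\cup\{j\})\ge\pi_i(X)\);
\item[(D2)] \(\pi_i(X\setminus\{i\})\ge\pi_i(X\cup\{i\})\).
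\end{enumerate}
\end{definition}

Thus cooperation helps others, and defection is dominant. We shall not need to
impose the usual further condition \(\pi_i(V)>\pi_i(\emptyset)\).

In the \emph{public goods game}, player \(i\) may contribute \(\alpha_i>0\).
Writing \(\alpha(X)=\sum_{j\in X}\alpha_j\) and \(\rho=r/N\),
\[
\pi_i(X)=\rho\,\alpha(X)-\alpha_ix_i .
\]
We always take \(0<r\le N\). In the \emph{donation game} on a connected graph,
\(\pi_i(X)\) is \(b\) times the fraction of \(i\)'s neighbours who cooperate,
minus \(cx_i\), where \(b>c>0\). Both games are social dilemmas.

\subsection{Population dynamics and mutation}

At each step a uniformly chosen player revises. They mutate to each action with
probability \(\mu\in(0,\frac12)\), and otherwise switch with a probability
\(\sigma_i(X)\) given by their rule. The transition probabilities are therefore
\[
T_{X,X^i}=\frac{s_i(X)}{N},\qquad s_i(X)=\mu+(1-2\mu)\sigma_i(X).
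\]
Let \(\phi_\beta(y)=1/(1+e^{\beta y})\) for \(\beta\ge0\). There are three kinds of
player.

\begin{itemize}
\item An \emph{imitator} copies player \(j\ne i\) with probability \(w_{ij}(X)\),
where \(\sum_jw_{ij}(X)\le1\), so that
\(\sigma_i(X)=\sum_{j:x_j\ne x_i}w_{ij}(X)\). We assume that \(w_{ij}\) is either
identically zero or positive in every state. In the second case \(j\) is a
\emph{role model} of \(i\). The \emph{Moran rule} has \(w_{ij}=f_j/\sum_kf_k\),
where \(f_k=1-\varepsilon+\varepsilon\pi_k>0\) and \(\varepsilon\ge0\). The
\emph{Fermi imitation rule} has \(w_{ij}=\phi_{\beta'}(\pi_i-\pi_j)/d_i\) for each
of \(d_i\) role models, with \(d_i=N-1\) in a well-mixed population.

\item An \emph{aspirer} has \(\sigma_i(X)=g_i(\pi_i(X))\) for a non-increasing
\emph{response function} \(g_i\colon\mathbb R\to[0,1]\). A \emph{Fermi aspirer}
has the standard response \(g_i(y)=\phi_\beta(y-A_i)\), with choice intensity
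\(\beta\) and aspiration level \(A_i\).

\item An \emph{introspector} has
\(\sigma_i(X)=\phi_{\beta_i}(\pi_i(X)-\pi_i(X^i))\).
\end{itemize}

We write \(F\) for the set of imitators and \(L=V\setminus F\) for the set of
intrinsic players. The chain is irreducible. Its steady state is denoted by
\(\nu\), and \(p_C=\E_\nu|X|/N\).

The chain is in general not reversible, and we rely on two consequences of
stationarity. The first is
\begin{equation}\label{eq:step}
\nu(X^i)\ge\nu(X)\,s_i(X)/N .
\end{equation}
The second is \emph{flow balance}: if \(\nu(X)T_{XY}\) is called the flow from
\(X\) to \(Y\), then the flow into any set of states equals the flow out of it.

\section{Intrinsic population dynamics}
\label{sec:intrinsic}

We first show that intrinsic players cannot rid a given population of universal
defection, however their rules are chosen. The same argument shows that well-mixed
imitators can do so only by bringing about full cooperation.

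\begin{theorem}[Defection floor]\label{thm:floor}
Consider a social dilemma in which \(L\ne\emptyset\) consists of any mixture of
aspirers and introspectors.
\begin{enumerate}
\item[(i)] If there are no imitators, then \(\nu(\emptyset)\ge(N+1)^{1-2^N}\).
\item[(ii)] If \(w_{ij}(X)\ge\kappa>0\) for all \(i\in F\), \(j\ne i\) and \(X\),
then \(1-\nu(V)\le\Lambda\,\nu(\emptyset)\), where \(\Lambda\) depends only on
\(N\) and \(\kappa\).
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1: comparing switching probabilities.} If \(j\in L\), \(j\in B\),
\(j\notin X\) and \(B\setminus\{j\}\subseteq X\), then
\begin{equation}\label{eq:compare}
s_j(X)\le s_j(B).
\end{equation}
For an aspirer this holds because (D1) and (D2) give
\(\pi_j(X)\ge\pi_j(B\setminus\{j\})\ge\pi_j(B)\). For an introspector, (D2) gives
\(s_j(X)\le\frac12\le s_j(B)\).

\medskip\noindent
\textit{Step 2: enlarging a family of states.} Let \(\mathcal W\) be a non-empty
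family of subsets of \(L\) which is closed under taking subsets and does not
contain \(L\). Put \(E=\{X:X\cap L\in\mathcal W\}\). Consider the pairs \((B,j)\)
in which \(B\) is a minimal subset of \(L\) not in \(\mathcal W\) and \(j\in B\).
Choose such a pair maximising \(s_j(B)\), and call the maximum \(u>0\).

The transition \(B\to B\setminus\{j\}\) carries a flow \(\nu(B)u/N\) into \(E\).
Any transition out of \(E\) adds some \(k\in L\) to a state \(X\in E\), and
\(X\cup\{k\}\) then contains a minimal non-member \(B'\) of \(\mathcal W\). Since
\(B'\not\subseteq X\), we have \(k\in B'\), so~\eqref{eq:compare} gives
\(s_k(X)\le s_k(B')\le u\). The flow out of \(E\) is thus at most \(\nu(E)u\), and
flow balance yields
\begin{equation}\label{eq:grow}
\nu(B)\le N\nu(E).
\end{equation}
The family \(\mathcal W\cup\{B\}\) is again closed under taking subsets. Starting
from \(\{\emptyset\}\), we can therefore repeat this step \(2^{|L|}-1\) times,
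until every subset of \(L\) has been added. If \(F=\emptyset\), each repetition
multiplies \(\nu(E)\) by at most \(N+1\), which proves (i).

\medskip\noindent
\textit{Step 3: including the imitators.} We may assume \(\kappa\le\frac12\). For
\(B\subseteq L\), let \(M(B)\) be the total probability of the states \(X\ne V\)
with \(X\cap L=B\). Each such state contains a defector, whom the cooperating
imitators can copy one by one, each with \(s_i\ge\kappa\). By~\eqref{eq:step},
\(\nu(B)\ge(\kappa/N)^N\nu(X)\). Hence \(M(B)\le\Lambda_0\nu(B)\) with
\(\Lambda_0=(2N/\kappa)^N\).

In Step 2 we have \(V\notin E\), so \(\nu(E)=\sum_{B'\in\mathcal W}M(B')\).
By~\eqref{eq:grow}, each repetition multiplies this sum by at most
\(1+N\Lambda_0\). The sum starts at \(M(\emptyset)\le\Lambda_0\nu(\emptyset)\) and
ends at \(1-\nu(V)\), which proves (ii).
\end{proof}

For fixed \(N\), part (i) says that universal defection keeps positive probability
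in every limit of the parameters. It is not a bound of one half on \(p_C\), and no
such bound holds for all social dilemmas, as the following example shows.

Fix \(1\le k<N\) and put \(R_j=\{1,\dots,\min(j-1,k)\}\). Let \(\pi_j(X)=2\) if
\(j\le k\) and a higher-numbered player cooperates. Failing that, let
\(\pi_j(X)=0\) if \(j\in X\) and \(R_j\not\subseteq X\), and let \(\pi_j(X)=1\)
otherwise. This game satisfies (D1) and (D2). Let all players be Fermi aspirers
with \(A_j=0\), let \(\mu=e^{-2\beta}\), and let \(\beta\to\infty\). Call a state
\emph{good} if it is an initial segment \(\{1,\dots,l\}\) with \(0\le l<k\), or
contains \(\{1,\dots,k\}\). In any other state the highest cooperator has payoff
\(0\) and switches with probability \(\frac12\), so only good states survive in the
limit. From a good state every move has probability \(O(e^{-\beta})\). A move of
order \(e^{-\beta}\) either leads to a good state, with the same probability as
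its reverse, or is undone by the next switch with probability tending to one. Moves
of the first kind connect the good states, so the limit is uniform on them. For
large \(N\) and \(k=N-\lceil2\log_2N\rceil\), this gives \(p_C=1-O(\log N/N)\).

We therefore state our general criterion in terms of \(\nu(V)\), and return to
\(p_C\) in the public goods game.

\section{Mixed population dynamics}
\label{sec:mixed}

In a social dilemma an introspector switches with probability at least \(\frac12\)
when cooperating, and at most \(\frac12\) when defecting. By flow balance, a single
introspector forces \(\nu(V)\le\frac12\). From now on we assume that \(L\) is
non-empty and consists of aspirers.

\subsection{The escape criterion}

\begin{definition}[Blocking set]
A non-empty set \(K\subseteq L\) is \emph{blocking} if
\(\pi_j(K\setminus\{j\})\ge\pi_j(V)\) for every \(j\in K\).
\end{definition}

Each member of a blocking set does at least as well by free-riding on the other
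members as under full cooperation, even if all outsiders defect. If there are no
imitators, then \(V\) itself is blocking by (D2).

Blocking sets can be found by a \emph{bootstrap percolation}. Begin with the
infected set \(I=F\), and repeatedly add to it any aspirer \(j\) for whom
\begin{equation}\label{eq:infect}
\pi_j\bigl(V\setminus(I\cup\{j\})\bigr)<\pi_j(V).
\end{equation}
If the process stops at \(I\ne V\), then \(V\setminus I\) is blocking. Conversely,
by (D1), no member of a blocking set can be the first of that set to be infected.
Hence there is no blocking set if and only if the imitators infect everyone.

\begin{definition}[Connected population]
An imitator \emph{watches} their role models. An aspirer \(i\) \emph{watches}
each \(j\ne i\) with \(\pi_i(V\setminus\{j\})<\pi_i(V)\). The population is
\emph{connected} if the resulting directed graph is strongly connected.
\end{definition}

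The well-mixed public goods game is connected. So is the donation game, when the
role models of each imitator are their neighbours.

We need one lemma. When the aspirers are Fermi aspirers, call a switch \emph{easy}
if it is made by an aspirer \(i\) with payoff at most \(A_i\), or by an imitator
who has a role model playing the other action.

\begin{lemma}\label{lem:easy}
Fix the game, the imitation rules and aspiration levels with
\(\gamma=\min_{i\in L}(\pi_i(V)-A_i)>0\). Suppose that \(V\) can be reached from
every state by easy switches. Then there is a constant \(\Lambda\) such that, for
Fermi aspirers and all \(\beta\) and \(\mu\),
\[
1-\nu(V)\le\Lambda\,(\mu+e^{-\beta\gamma}).
\]
\end{lemma}

\begin{proof}
Let \(\kappa\) be the minimum of \(\frac12\) and all positive values of
\(w_{ij}(X)\). Every easy switch has \(s_i\ge\kappa\). From any \(X\ne V\), a
shortest easy path to \(V\) has at most \(2^N\) steps. By~\eqref{eq:step}, its last
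step carries a flow of at least \(\nu(X)(\kappa/N)^{2^N}\) into \(V\). In state
\(V\), imitators have \(s_i=\mu\) and aspirers have
\(s_i\le\mu+e^{-\beta\gamma}\), so the flow out of \(V\) is at most
\(\mu+e^{-\beta\gamma}\). Apply flow balance and sum the resulting bound on
\(\nu(X)\) over \(X\ne V\).
\end{proof}

\begin{framed}
\begin{theorem}[Escape criterion]\label{thm:main}
Consider a social dilemma played by imitators and at least one aspirer.
\begin{enumerate}
\item[(i)] If \(K\) is a blocking set, then
\(\nu(V)\le\nu(\{X:X\supseteq K\})\le\frac12\) for all response functions, all
imitation rules and all mutation rates.
\item[(ii)] Fix any imitation rules for which the population is connected. If there
is no blocking set, then there are aspiration levels \(A_i\), depending only on the
game, and constants \(\Lambda,\gamma>0\) such that Fermi aspirers give
\[
\nu(V)\ge1-\Lambda\,(\mu+e^{-\beta\gamma})\qquad\text{for all \(\beta\) and \(\mu\).}
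\]
\end{enumerate}
In a connected population, the supremum of \(\nu(V)\) over response functions and
mutation rates is therefore \(1\) if the imitators infect everyone
under~\eqref{eq:infect}, and at most \(\frac12\) otherwise.
\end{theorem}
\end{framed}

\begin{proof}
For (i), let \(E=\{X:X\supseteq K\}\), and for \(j\in K\) let
\[
E_j=\{X:X\cap K=K\setminus\{j\}\},\qquad u_j=\mu+(1-2\mu)g_j(\pi_j(V))>0 .
\]
On \(E\), (D1) gives \(\pi_j(X)\le\pi_j(V)\), so \(s_j(X)\ge u_j\). On \(E_j\) we
have \(\pi_j(X)\ge\pi_j(K\setminus\{j\})\ge\pi_j(V)\), so \(s_j(X)\le u_j\). Every
transition into \(E\) is a switch by some \(j\in K\) from a state in \(E_j\). Flow
balance gives
\[
\nu(E)\sum_{j\in K}u_j\le\sum_{j\in K}u_j\,\nu(E_j)\le(1-\nu(E))\sum_{j\in K}u_j,
\]
and so \(\nu(E)\le\frac12\).

For (ii), choose \(A_i<\pi_i(V)\) to be larger than every value of \(\pi_i\) which
is below \(\pi_i(V)\). An aspirer then has an easy switch whenever
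\(\pi_i(X)<\pi_i(V)\). By Lemma~\ref{lem:easy}, it suffices to find an easy path to
\(V\) from each \(X\ne V\).

\medskip\noindent
\textit{Step 1: from \(X\) to \(\emptyset\).} If \(X\ne\emptyset\), then by
connectedness some \(i\in X\) watches some \(j\notin X\). If \(i\) is an imitator,
their switch is easy. If \(i\) is an aspirer, then
\(\pi_i(X)\le\pi_i(V\setminus\{j\})<\pi_i(V)\), so the switch is again easy.
Repeating this leads to \(\emptyset\).

\medskip\noindent
\textit{Step 2: from \(\emptyset\) to \(L\).} Let \(m=|L|\). As \(L\) is not
blocking, some \(j_m\in L\) has \(\pi_{j_m}(L\setminus\{j_m\})<\pi_{j_m}(V)\).
Apply the same argument to \(L\setminus\{j_m\}\), and continue. This orders the
aspirers so that
\[
\pi_{j_k}(\{j_1,\dots,j_{k-1}\})<\pi_{j_k}(V)\qquad(1\le k\le m).
\]
Thus \(j_1,\dots,j_m\) can begin to cooperate, in that order, by easy switches.

\medskip\noindent
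\textit{Step 3: from \(L\) to \(V\).} If \(L\subseteq Y\ne V\), then some
\(i\notin Y\) watches a member of \(Y\). This player is an imitator, so their
switch is easy. Repeating this leads to \(V\).
\end{proof}

The use of bootstrap percolation to decide which states are reachable is familiar
from kinetically constrained spin models~\cite{CMRT}. Here, part (i) shows that the
same obstruction persists at every level of noise and for every response function.
Part (ii) places no bound on how strongly the imitators favour defection, provided
their rules are held fixed as \(\beta\) grows. Their role is to make the defection
of an aspirer spread far enough to leave that aspirer dissatisfied.

\subsection{Mixed population dynamics in the public goods game}

Theorem~\ref{thm:main} allows individual aspiration levels. We now take a common
aspiration rule, as in~\cite{FKK}, and obtain an explicit threshold.

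\begin{theorem}[Critical return]\label{thm:pgg}
Consider the public goods game with \(0<r\le N\). Suppose that each imitator uses
a fixed well-mixed Moran or Fermi imitation rule, and that the aspirers, of whom
there is at least one, share a response function \(g\). Put
\[
\alpha_*=\max_{i\in L}\alpha_i,\qquad r_c=\frac{N\alpha_*}{\alpha_*+\alpha(F)} .
\]
\begin{enumerate}
\item[(i)] If \(r>r_c\), then the interval
\(\rho(\alpha(L)-\alpha_*)\le A<\rho\,\alpha(V)-\alpha_*\) is non-empty. For Fermi
aspirers with any such aspiration level \(A\), we have \(\nu(V)\to1\), and hence
\(p_C\to1\), as \(\beta\to\infty\) and \(\mu\to0\).
\item[(ii)] If \(r\le r_c\), then \(\nu(V)\le\frac12\) for every \(g\) and \(\mu\).
\item[(iii)] If \(r\le r_c\) and every aspirer contributes \(\alpha_*\), then
\(p_C\le\frac12\) for every \(g\) and \(\mu\).
\end{enumerate}
\end{theorem}

\begin{proof}
Let \(j_*\) be an aspirer who contributes \(\alpha_*\), and put
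\(v=\rho(\alpha(L)-\alpha_*)\). The inequality \(r>r_c\) is equivalent to
\[
v<\rho\,\alpha(V)-\alpha_*=\pi_{j_*}(V)=\min_{i\in L}\pi_i(V).
\]

For (i) we apply Lemma~\ref{lem:easy}. From any \(X\ne V\), all imitators can turn
to defection by easy switches. If \(j_*\) now cooperates, their payoff is at most
\(\rho\,\alpha(L)-\alpha_*\le v\le A\), so they too can defect by an easy switch.
In every state contained in \(L\setminus\{j_*\}\), all payoffs are at most \(v\).
The remaining aspirers can therefore begin to cooperate by easy switches, followed
by \(j_*\), and finally by the imitators.

For (ii), let \(E=\{X:X\supseteq L\}\) and \(u=\mu+(1-2\mu)g(v)\). On \(E\), the
payoff of \(j_*\) is at most \(\pi_{j_*}(V)\le v\), so the flow out of \(E\) is at
least \(\nu(E)u/N\). A state outside \(E\) has at most one transition into \(E\),
and it is made by an aspirer \(j\) with payoff at least
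\(\rho(\alpha(L)-\alpha_j)\ge v\). The flow into \(E\) is thus at most
\((1-\nu(E))u/N\), and so \(\nu(V)\le\nu(E)\le\frac12\).

For (iii), let \(m=|L|\), and let \(P_k\) be the probability that exactly \(k\)
aspirers cooperate. When \(k\) aspirers cooperate, a defector earns at least
\(\rho k\alpha_*\). When \(k+1\) cooperate, a cooperating aspirer earns at most
\[
\rho\bigl((k+1)\alpha_*+\alpha(F)\bigr)-\alpha_*\le\rho k\alpha_*,
\]
because \(r\le r_c\). Flow balance for \(\{X:|X\cap L|\le k\}\) therefore gives
\((k+1)P_{k+1}\le(m-k)P_k\). Summing over \(0\le k<m\) gives
\(\E_\nu|X\cap L|\le m/2\). Put \(p_i=\E_\nu x_i\). The chain is invariant under
permutations of the aspirers, so \(p_i\le\frac12\) for each \(i\in L\).

In every state each defector earns more than each cooperator. For an imitator
\(i\) it follows that
\[
(1-2x_i)\,\sigma_i(X)\le q\sum_j(x_j-x_i),
\]
with \(q=1/N\) for the Moran rule and \(q=1/(2(N-1))\) for the Fermi rule. Hence
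\[
0=\E_\nu[(1-2x_i)s_i]\le\mu(1-2p_i)+(1-2\mu)\,q\sum_j(p_j-p_i).
\]
If \(\max_jp_j>\frac12\), the maximum would be attained at an imitator, for whom
the right-hand side would be negative. Thus \(p_j\le\frac12\) for all \(j\).
\end{proof}

With equal contributions and \(n<N\) imitators the critical return is
\[
r_c=\frac{N}{n+1}.
\]
The threshold \(r=N\) observed for aspiration dynamics in~\cite{FKK} is the value
at \(n=0\), and a single imitator halves it. With \(n=N-1\), every return \(r>1\)
suffices. If the last aspirer also becomes an imitator, the ceiling returns for
every \(r\), by~\cite{FKK} or by the last paragraph of the proof.
Table~\ref{tab:pgg} summarises this.

\begin{table}[htbp]
\centering
\caption{The supremum of \(p_C\) over common response functions and mutation rates,
in the well-mixed public goods game with equal contributions and \(1<r\le N\).}
\label{tab:pgg}
\begin{tabular}{lc}
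\hline
Number of imitators & Supremum of \(p_C\)\\
\hline
\(0\le n\le N/r-1\) & at most \(1/2\)\\
\(N/r-1<n\le N-1\) & \(1\)\\
\(n=N\) & at most \(1/2\)\\
\hline
\end{tabular}
\end{table}

Individual aspiration levels can lower the threshold further. In the public goods
game, condition~\eqref{eq:infect} reads \(\rho\,\alpha(I)>(1-\rho)\alpha_j\), so we
may infect the aspirers in increasing order of their contributions
\(\alpha_{(1)}\le\dots\le\alpha_{(m)}\). By Theorem~\ref{thm:main}, \(\nu(V)\) can
be made to approach one if and only if
\[
r>N\max_{1\le k\le m}\frac{\alpha_{(k)}}{\alpha(F)+\alpha_{(1)}+\dots+\alpha_{(k)}} .
\]
For example, let \(\alpha_i=i\) and let player \(N\) be the only imitator. Since
\(N+k(k+1)/2\ge k\sqrt{2N}\), every return \(r>\sqrt{N/2}\) suffices. With equal
contributions, one imitator requires \(r>N/2\).

The escape can also occur when imitators and aspirers have the same choice
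intensity. Take unit contributions, one Fermi aspirer \(i\), and \(N-1\) well-mixed
Fermi imitators with \(\beta'=\beta>0\). Let \(A\to-\infty\) with
\(\mu=o(e^{\beta A})\). In the limiting chain the aspirer never switches, and the
only recurrent states are \(\emptyset\) and \(V\). Every limit point \(\bar\nu\) of
\(\nu\) is therefore supported on these two states. Dividing
\(\E_\nu[(1-2x_i)s_i]=0\) by \(e^{\beta A}\) gives
\(\bar\nu(\emptyset)=e^{-\beta(r-1)}\bar\nu(V)\). Hence
\(p_C\to1/(1+e^{-\beta(r-1)})\), which exceeds \(\frac12\) for every \(r>1\).

\subsection{Mixed population dynamics on networks}

In the donation game, condition~\eqref{eq:infect} says that an aspirer is infected
once more than a fraction \(c/b\) of their neighbours are. The blocking sets are
the sets of aspirers which are \((1-c/b)\)-cohesive in the sense of
Morris~\cite{Morris}. We say that full cooperation is \emph{attainable} if the
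supremum in Theorem~\ref{thm:main} is one.

\begin{corollary}
Consider the donation game on a connected graph with at least one aspirer, where
the role models of each imitator are their neighbours.
\begin{enumerate}
\item[(i)] If \(b/c\) exceeds the maximum degree, then one imitator, placed
anywhere, makes full cooperation attainable.
\item[(ii)] On the square torus of side \(H\ge3\) with \(b/c>2\), let each player
independently be an imitator with probability \(a/\log H\), where \(a>\pi^2/18\) is
fixed and \(H\) is large. Then full cooperation is attainable with probability
tending to one as \(H\to\infty\).
\item[(iii)] On the same torus with \(b/c\le2\), full cooperation is attainable
only if at least a quarter of the players are imitators.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) one infected neighbour suffices for infection, and in (ii) two suffice.
Holroyd~\cite{Holroyd} proved that if the sites of the \(H\times H\) grid are
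infected independently with probability \(p\to0\), where
\(\liminf p\log H>\pi^2/18\), then two-neighbour infection fills the grid with
probability tending to one. The additional edges of the torus can only help. In
(iii), any \(2\times2\) square of aspirers is blocking. Each of the \(N\) such
squares must therefore contain an imitator, and each player lies in four of them.
\end{proof}

\section{Robustness to population size}
\label{sec:robust}

The constant in Lemma~\ref{lem:easy} grows very quickly with \(N\), so the results
above may need very rare mutation and very long times. We now give a regime in
which the escape survives in large populations.

We consider \emph{linear} dilemmas, which include both of our examples:
\[
\pi_i(X)=\sum_{j\ne i}b_{ij}x_j-c_ix_i,\qquad b_{ij},c_i\ge0,\qquad
b_i=\sum_{j\ne i}b_{ij}.
\]
Fix neutral copying probabilities \(q_{ij}\ge0\), for \(i\in F\) and \(j\ne i\),
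with \(\sum_jq_{ij}\le1\). The strength of selection among imitators is measured by
\[
\eta=\max_{i\in F,\,X}\ \sum_{j\ne i}|w_{ij}(X)-q_{ij}| .
\]
As in the duality for the voter model~\cite{HL}, we trace actions back to their
source. The \emph{lineage walk} moves from an imitator \(i\) to \(j\) with
probability \(q_{ij}\), stays put with the remaining probability, and stops on
reaching an aspirer. Let \(\tau\ge1\) be a finite upper bound on its expected
duration from any start. The \emph{leakage} is
\[
\ell=\max_{i\in L}\sum_{j\ne i}\frac{b_{ij}}{b_i}\,
\Pr(\text{the walk from \(j\) stops at an aspirer other than \(i\)}).
\]
It is small when each aspirer's benefits come mainly from players who, directly or
indirectly, copy that aspirer.

\begin{theorem}[Uniform escape]\label{thm:uniform}
Let \(\bar b\ge\omega>0\) and \(0<\delta<1\), and put
\[
\beta=\frac{\log(4/\delta)}{\omega},\qquad
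\theta=\frac{\delta\,e^{-2\beta\bar b}}{54}.
\]
Consider a linear dilemma with \(b_i\le\bar b\) and \(b_i-c_i\ge\omega\) for every
aspirer. Let these be Fermi aspirers with choice intensity \(\beta\) and aspiration
level \(A=\beta^{-1}\log(\theta/\tau)\). If
\[
\ell\le\theta,\qquad\eta\le\theta/\tau,\qquad\mu\le\theta^2/\tau,
\]
then every player cooperates with probability at least \(1-\delta\) in the steady
state. The same bound holds on average over the first \(tN\) steps, from any
initial state, for every integer \(t\ge\tau/\theta^2\).
\end{theorem}

\begin{proof}
Let \(\E\) denote expectation averaged over the first \(tN\) steps. It suffices to
prove the bound for \(\E\), since the steady state is the limit as \(t\to\infty\).
For any function \(f\) from states to \([0,1]\), telescoping gives
\begin{equation}\label{eq:telescope}
\Bigl|\E\sum_ks_k(X)\bigl(f(X^k)-f(X)\bigr)\Bigr|\le\frac1t .
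\end{equation}
Write \(\lambda=e^{\beta A}=\theta/\tau\le1\) and \(G=e^{\beta\bar b}\). The
aspirers' response satisfies \(g(y)\le\lambda e^{-\beta y}\) for all \(y\), and
\(\frac\lambda2e^{-\beta y}\le g(y)\le\frac12\) for \(y\ge0\). Their payoffs are at
least \(-\bar b\), so \(s_i\le\mu+\lambda G\) for \(i\in L\). Put
\(\xi=\eta+2\mu+\lambda G+1/t\). The hypotheses give \(\xi\tau\le5\theta G\).

\medskip\noindent
\textit{Step 1: imitators track aspirers.} Fix \(i\in L\), and let
\(y_k=|x_k-x_i|\) and \(d(k)=\E y_k\). For an imitator \(j\), the sum
in~\eqref{eq:telescope} with \(f=y_j\) equals \((1-2y_j)(s_j+s_i)\). Moreover
\[
|s_j-\sigma_j|\le\mu,\qquad(1-2y_j)\,\sigma_j=\sum_kw_{jk}(X)(y_k-y_j).
\]
It follows that
\begin{equation}\label{eq:sub}
\sum_kq_{jk}\bigl(d(k)-d(j)\bigr)\ge-\xi\qquad(j\in F).
\end{equation}
So \(d\) falls by at most \(\xi\) in expectation at each step of the lineage walk.
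By optional stopping, \(d(j)\) is at most \(\xi\tau\) plus the expected value of
\(d\) where the walk from \(j\) stops. This also holds trivially for \(j\in L\).
Since \(d(i)=0\) and \(d\le1\), the quantity
\(z_i=\sum_{j\ne i}(b_{ij}/b_i)\,y_j\in[0,1]\) satisfies
\begin{equation}\label{eq:z}
\E z_i\le\ell+\xi\tau\le6\theta G .
\end{equation}
Inequality~\eqref{eq:sub} holds also with \(1-x_k\) in place of \(y_k\), by the
same calculation without the term \(s_i\). Hence, for every player \(j\),
\begin{equation}\label{eq:follow}
\E(1-x_j)\le\max_{i\in L}\E(1-x_i)+5\theta G .
\end{equation}

\medskip\noindent
\textit{Step 2: aspirers who are tracked cooperate.} A defecting aspirer earns
\(b_iz_i\ge0\), so
\[
s_i\ge g(b_iz_i)\ge\tfrac\lambda2e^{-\beta\bar bz_i}\ge\tfrac\lambda2(1-Gz_i).
\]
A cooperating aspirer earns \(b_i-c_i-b_iz_i\ge\omega-\bar bz_i\). By convexity,
\(e^{\beta\bar bz}\le1+Gz\) on \([0,1]\), so in this case
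\[
s_i\le\mu+\lambda\,(e^{-\beta\omega}+Gz_i).
\]
Applying~\eqref{eq:telescope} to \(f=x_i\) gives
\[
\tfrac\lambda2\bigl(\E(1-x_i)-G\,\E z_i\bigr)
\le\mu+\lambda\bigl(e^{-\beta\omega}+G\,\E z_i\bigr)+\tfrac1t .
\]
Using~\eqref{eq:z} and \(\mu+1/t\le2\theta\lambda\), we obtain
\(\E(1-x_i)\le2e^{-\beta\omega}+18\theta G^2+4\theta\). By~\eqref{eq:follow}, every
player \(j\) then has \(\E(1-x_j)\le\delta/2+27\theta G^2=\delta\).
\end{proof}

The aspiration level here lies below every payoff that an aspirer can earn. The
aspirers therefore switch rarely, which gives the imitators time to follow them.

\begin{corollary}
Fix \(0<\delta<1\).
\begin{enumerate}
\item[(i)] For every \(r>1\) there are \(\beta,\theta>0\) with the following
property. Consider the public goods game with \(N\ge r\) players and unit
contributions. Let one player be a Fermi aspirer with choice intensity \(\beta\)
and \(A=\beta^{-1}\log(\theta/N)\), and let the rest use the Moran rule. If
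\(\varepsilon\le\theta/(2N)\) and \(\mu\le\theta^2/N\), then \(p_C\ge1-\delta\).
\item[(ii)] For every \(b>c>0\) there are an integer \(h\ge3\), a level \(A\), and
\(\beta,\beta'_0,\mu_0>0\) with the following property. Consider the donation game
on any square torus whose side is a multiple of \(h\). Place Fermi aspirers with
parameters \(\beta\) and \(A\) at the sites whose coordinates are both multiples of
\(h\), and let the other players use Fermi imitation among their four neighbours.
If \(\beta'\le\beta'_0\) and \(\mu\le\mu_0\), then \(p_C\ge1-\delta\).
\end{enumerate}
From any initial state, the expected time average of the fraction of cooperators
reaches \(1-\delta\) within \(O(N)\) revisions per player in (i), and within
\(O(1)\) in (ii).
\end{corollary}

\begin{proof}
For (i), take \(\bar b=r\), \(\omega=r-1\) and \(q_{ij}=1/N\). Then \(\tau=N\), and
\(\ell=0\) because there is only one aspirer. Fitnesses are at least
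\(1-2\varepsilon\) and differ by at most \(\varepsilon\), so
\(\eta\le\varepsilon/(1-2\varepsilon)\le2\varepsilon\le\theta/N\).

For (ii), take \(\bar b=b\), \(\omega=b-c\) and \(q_{ij}=1/8\) for neighbours. The
lineage walk lifts to a lazy simple random walk on \(\mathbb Z^2\). The leakage is
at most the probability that this walk, started next to the origin, reaches
another point of \((h\mathbb Z)^2\) before the origin. The walk is recurrent, so
this probability tends to zero as \(h\to\infty\), and we fix \(h\) with
\(\ell\le\theta\). The duration of the lineage walk is the time it takes to hit the
origin modulo \(h\), so \(\tau\) can be chosen to depend only on \(h\). Finally,
\(|\phi_{\beta'}(y)-\frac12|\le\beta'|y|/4\) gives \(\eta\le\beta'(b+c)/4\). We may
take \(\beta'_0=4\theta/(\tau(b+c))\) and \(\mu_0=\theta^2/\tau\).
\end{proof}

\section{Conclusion}

The cooperation ceiling can be broken while defection remains dominant, with no
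memory, punishment or population structure. In the public goods game with equal
contributions and a common aspiration rule, neither imitators nor aspirers exceed
one half on their own for \(r\le N\). Together they can approach full cooperation
exactly when \(r>N/(n+1)\). For a general social dilemma in a connected population,
the only obstacle to full cooperation is a group of aspirers who can each free-ride
contentedly on the others.

Our positive results require suitable aspiration levels, and we have held both
these levels and the players' rules fixed. It would be natural to ask whether the
required mixture is maintained when they too evolve. For unequal contributions
among aspirers, we have found the threshold for full cooperation but not the
largest value of \(p_C\) below it. Finally, Theorem~\ref{thm:uniform} is only a
sufficient condition, and it remains open which populations without a blocking set
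can reach cooperation in a time polynomial in \(N\).

\end{document}
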